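# Sequential Search Models: Identification by Discarding Consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which consumers a researcher should keep when she records only which of two products was searched first. Liu (2021) develops the theory of the pairwise maximum rank estimator for consumers who search *at least* one product of a pair, and applies it to consumers who search *exactly* one. I show that the two samples have opposite identifying power. In the larger sample, the outcome is compatible with every match value distribution and gives only an upper bound on differences in dollar search costs. In the smaller sample, the same binary outcome nonparametrically identifies those differences. It also identifies what was discarded: how many consumers searched neither product, how many searched both, and in which order. No rank condition, purchase data or market size is needed. The result requires continuous search cost shifters, and either prices with full support or taste shocks with a normal, logistic or extreme value component. If the researcher also sees who searched both products, any open set of prices identifies the cost differences and, up to scale, the selection probability.

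## 1 Introduction

Search data are usually truncated. A consumer appears in them because she clicked on a listing or visited a store, and those who did not may leave no record. Yet search models are estimated to answer questions about everyone: how large the market is, and how many dollars a better position on a page saves a consumer.

Liu (2021) proposes to estimate the model of Weitzman (1979) from very little data, namely the search order within one pair of products. The theory there uses all consumers who search at least one of the two. The application to Expedia infers order from sets of clicks, so it keeps only those who click exactly one. This looks like a harmless loss of observations. Does it change what can be learned?

It does, and the smaller sample is the informative one.

| Consumers kept | Recorded | Dollar cost differences | Probability of being kept |
|---|---|---|---|
| Searched at least one | Which came first | Only bounded (Theorem 1) | Not identified in general |
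| Searched exactly one | Which one | Identified (Theorem 2) | Identified in levels |
| Searched at least one | Which came first, and whether both | Identified from local variation (Theorem 4) | Identified up to scale from local variation |

To see why, raise the search cost of product 1 and cut its price just enough to restore its reservation utility. Nobody's first search changes, so the first design sees nothing. But a consumer who opens product 1 now finds it good enough more often. Some consumers move from "1 and then 2" to "only 1", and so enter the second sample. Selection on stopping carries the information that search order lacks.

The difficulty is that a truncated sample reveals only a ratio of probabilities. Two models could differ by a factor that is an arbitrary function of both reservation utilities. I show that this factor must equal one, using Rolle's theorem where both products are cheap and a maximum principle everywhere else.

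The result has a consequence for pairwise maximum rank (PMR) estimation. Among consumers who search exactly one product, the rank inequality behind that estimator fails at some prices for every admissible distribution of shocks, including logit. I therefore give a different estimator that is consistent for this sample.

Section 2 discusses related work and Section 3 sets up the model. Section 4 states the main results, Section 5 gives the estimator, and Section 6 treats bounded price variation. The longer proofs are in the appendices.

## 2 Relevant Literature

The closest work is Liu (2021), from which I take the model, the pairwise outcome and both samples. Its rank inequalities are derived without conditioning on the event that the outcome is observed. That conditioning is the subject here.

A second strand studies what search data identify. Yavorsky, Honka and Chen (2021) use a search cost shifter to separate search costs from the variance of a normal match value, and I use shifters for the same purpose. Ursu, Seiler and Honka (2025) review identification in the parametric model. Onzo and Ansari (2025) estimate the model from search histories with nonparametric priors. Sato and Shirakawa (2026) obtain identified sets from population search probabilities when the information structure is unknown. To my knowledge, no earlier paper recovers search costs and the selection probability nonparametrically from one binary outcome in a truncated sample.

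A third strand treats an unobserved outside share in full-information demand (Zhang, working paper; Bugni, Horowitz and Zhang, 2026). Those papers work within the random coefficients logit model. Here the distribution of shocks is nonparametric, and market size is recovered from the stopping rule.

Several tools are borrowed. Lemma 1 is the effective value representation of Kleinberg, Waggoner and Weyl (2016), Armstrong (2017), and Choi, Dai and Kim (2018). Symmetry of cross derivatives is classical (McFadden, 1981), and Abaluck and Adams-Prassl (2021) use it for identification under limited consideration. The use of extreme covariates in selection models goes back to Chamberlain (1986) and Heckman (1990). In my setting, selection persists even when both prices fall together without bound. Fox, Kim, Ryan and Bajari (2012) use analyticity in place of large support, as I do in Section 6.1.

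## 3 Model

### 3.1 Model Primitives

Call the products in the pair 1 and 2. There is also an outside option with known utility $u_0$, and any finite number of other products. I suppress the consumer subscript and measure utility in dollars:
$$u_j=-p_j+\eta_j+\epsilon_j,\qquad j=1,2.$$
The consumer knows the price $p_j$ and the term $\eta_j$ before searching. This term collects unobserved quality, the consumer's fixed effect, her taste shock, and any observed characteristics that we hold fixed. She learns the match value $\epsilon_j\sim F_j$ by paying $c_j(z_j)$. The shifter $z_j$ lies in an open interval $Z_j$ and does not enter utility.

Write $\bar F_j=1-F_j$, $G_j(w)=\mathbb E(\epsilon_j-w)^+$ and $\rho_j=G_j^{-1}\circ c_j$. The reservation utility is
$$r_j=v_j+\eta_j,\qquad v_j=\rho_j(z_j)-p_j .$$
Because $G_j'=-\bar F_j$, the dollar effect of moving the shifter from $z$ to $z'$ is
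$$c_j(z')-c_j(z)=\int_{\rho_j(z')}^{\rho_j(z)}\bar F_j(e)\,de. \tag{1}$$

### 3.2 The Optimal Strategy

The consumer opens products in decreasing order of reservation utility. She stops when the best utility in hand exceeds every remaining reservation utility (Weitzman, 1979). Summarize the rest of the market by
$$W=\max\Big\{u_0,\ \max_{l\ne1,2}\min(r_l,u_l)\Big\},$$
and let $Y=(\eta_1-W,\ \eta_2-W)$.

**Assumption 1.**

(a) $Y$, $\epsilon_1$, $\epsilon_2$ and $(p,z)$ are mutually independent.

(b) $Y$ has a continuous, strictly positive density $g$ on $\mathbb R^2$, and $(1+\|y\|)^2g(y)$ is bounded.

(c) $\epsilon_j$ has a finite mean and a continuous, strictly positive density $f_j$ on $\mathbb R$.

(d) $c_j$ is positive, continuous and strictly increasing.

Taste shocks may be correlated with each other and with $W$. As in Liu (2021), quality is constant across consumers, so its correlation with prices across products is harmless. Part (a) does require the pair's covariates to vary independently of the rest of the market, if necessary after conditioning on the covariates of other products.

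**Lemma 1.** *Almost surely, product 1 is searched if and only if $r_1>\max\{W,\min(r_2,u_2)\}$, and symmetrically for product 2.*

*Proof.* The search reaches product 1 exactly when $u_0<r_1$ and every product with $r_l>r_1$ has $u_l<r_1$. Equality in the stated condition has probability zero. ∎

A constant can be moved between $\eta_j$ and $\epsilon_j$ without changing any utility. I therefore fix $z_j^0\in Z_j$ and normalize $\rho_j(z_j^0)=0$. Then $I_j=\rho_j(Z_j)$ is an open interval containing zero.

A *model* is a list $\theta=(g,f_1,f_2,\rho_1,\rho_2)$ that satisfies Assumption 1 with $c_j=G_j\circ\rho_j$. An observed function *identifies* a feature if all models that generate the function agree on that feature.

### 3.3 The Observed Outcome

A consumer has five possible histories within the pair. Let $A_j$ be the probability that she searches only $j$. Let $B_j$ be the probability that she searches $j$ and later the other product. Put $\Psi_j=A_j+B_j$ and $M=\Psi_1+\Psi_2$, so that she searches neither with probability $1-M$. All of these are conditional on $(p,z)$.

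The outcome in Liu (2021) is $S=1\{r_1>r_2\}$. Among consumers who search at least one product, and among those who search exactly one, its conditional means are respectively
$$\pi^{\rm first}(p,z)=\frac{\Psi_1}{\Psi_1+\Psi_2},\qquad \pi^{\rm only}(p,z)=\frac{A_1}{A_1+A_2}.$$
The researcher knows neither the number nor the covariates of consumers outside her sample. The distribution of covariates in the sample therefore says nothing about the selection probability.

**Assumption 2.** $(p,z)$ has a positive density on $\mathcal P\times Z_1\times Z_2$, where $\mathcal P\subseteq\mathbb R^2$ is a nonempty open rectangle.

## 4 Identification

### 4.1 Consumers Who Search at Least One Product

**Theorem 1.** *Let Assumptions 1 and 2 hold. Then $\pi^{\rm first}$ identifies $\rho_1$ and $\rho_2$. However, even if $\mathcal P=\mathbb R^2$:*

*(a) Every pair of densities allowed by Assumption 1(c) is compatible with $\pi^{\rm first}$. For $z<z'$, the identified set of $c_j(z')-c_j(z)$ is the interval $(0,\ \rho_j(z)-\rho_j(z'))$.*

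*(b) If $c_j(z)=\exp(\gamma z)$ and $I_j$ is bounded, then $c_j(z)=\exp(t\gamma z)$ is also compatible for every $t$ near one.*

*(c) If $\eta_1,\eta_2,W$ are independent and the $\eta_j$ are type I extreme value with a common scale, then $\pi^{\rm first}$ does not depend on the distribution of $W$. Hence $M$ is not identified.*

*Proof.* See Appendix B. ∎

Part (b) has a finite-sample counterpart. The application in Liu (2021) takes $G^{-1}$ to be a cubic in log search cost. Multiplying $\gamma$ by $t$ and dividing the $n$th coefficient of the cubic by $t^n$ leaves the objective unchanged. That objective alone cannot determine a position effect in dollars.

### 4.2 Consumers Who Search Exactly One Product

The next theorem is the main result.

**Theorem 2.** *Let Assumptions 1 and 2 hold with $\mathcal P=\mathbb R^2$. Then $\pi^{\rm only}$ identifies:*

*(a) all five probabilities $A_1,A_2,B_1,B_2,1-M$, at every $(p,z)$;*

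*(b) the density $g$, the functions $\rho_j$, and $F_j$ on $I_j$;*

*(c) every cost difference $c_j(z')-c_j(z)$.*

*Proof.* See Appendix C. ∎

By part (a), whatever is identified from complete, untruncated search histories within the pair is also identified from the binary outcome. Market size is one example. The mean of $1/(A_1+A_2)$ among retained consumers is the ratio of all consumers to retained consumers.

The parameters of Liu's specification follow. If $c_j(z)=\exp(\gamma_0+\gamma z)$, part (c) gives $c_j'$, and hence $\gamma=c_j''/c_j'$ and $c_j=c_j'/\gamma$. If further characteristics enter only by adding $x_j'\beta$ to $\eta_j$, they translate $g$. Applying part (b) at each $x$ then gives $\beta$ under the usual full rank condition on $x$.

The level of costs does need some such restriction. If $I_j$ is bounded above, rearranging the mass of $f_j$ above $I_j$ changes $c_j$ by a constant and changes no search.

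The PMR estimator relies on the following comparison (Liu, 2021, Lemma 2). Of two consumers with the same search costs, the one facing the more favorable price difference is more likely to have $S=1$. In the exactly-one sample, no model satisfies this at all prices.

**Corollary 1.** *In every model there are $z$ and $p,p'\in\mathbb R^2$ with $p_2-p_1>p_2'-p_1'$ and $\pi^{\rm only}(p,z)<\pi^{\rm only}(p',z)$.*

*Proof.* Suppose $\pi^{\rm only}$ were unchanged whenever both prices fall by one. Replacing $Y$ by $Y+(1,1)$ would then give an observationally equivalent model with a different $g$, contrary to Theorem 2. So for some $z$, two price vectors with the same difference give different values of $\pi^{\rm only}$. Raise $p_2$ slightly in the vector that gives the smaller value. ∎

The corollary removes the basis of the consistency proof in this sample. It does not measure the bias in any particular data set.

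## 5 Estimator

Theorem 2 suggests fitting $\pi^{\rm only}$ directly. Say that models converge if $g,f_1,f_2$ converge in $L^1$ and $\rho_1,\rho_2$ converge uniformly on compact sets. Let $\Theta$ be a compact set of models, possibly infinite dimensional. From $n$ independent consumers who searched exactly one product, compute
$$\hat\theta_n\in\arg\min_{\theta\in\Theta}\ \frac1n\sum_{a=1}^n\big(S_a-\pi^{\rm only}_\theta(p_a,z_a)\big)^2 .$$

**Theorem 3.** *Let the conditions of Theorem 2 hold, and let $\Theta$ contain the true model. Almost surely, the five probabilities and the cost differences implied by $\hat\theta_n$ converge pointwise to their true values.*

*Proof.* See Appendix D. ∎

## 6 Extensions

The proof of Theorem 2 uses extreme prices. This section gives two ways to do without them, and shows that the support condition cannot simply be dropped.

### 6.1 Standard Taste Shocks

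**Corollary 2.** *Consider models in which $Y=Y^0+(\zeta_1,\zeta_2)$, where $Y^0,\zeta_1,\zeta_2$ are independent and each $\zeta_j$ is normal, logistic or type I extreme value. The family, the scale and the distribution of $Y^0$ may all be unknown. Within this class, Theorem 2 holds for every $\mathcal P$.*

*Proof.* Histories depend on $\zeta$ and $p$ through $\zeta-p$. So for fixed $z$,
$$A_j=\int b_j(y)\,\varphi_1(y_1+p_1)\,\varphi_2(y_2+p_2)\,dy,$$
where $0\le b_j\le1$ and $\varphi_j$ is the density of $\zeta_j$. Each listed density extends holomorphically to a strip around the real axis, on which it decays exponentially in the real part. Thus $A_j$ is real analytic in $p$. If two models give $A_1\tilde A_2=A_2\tilde A_1$ on $\mathcal P$, they do so on $\mathbb R^2$, and Theorem 2 applies. ∎

**Proposition 1.** *There are a bounded rectangle $\mathcal P$ and a continuum of models, all with smooth $g$, that have the same $A_1$ and $A_2$ on $\mathcal P\times Z_1\times Z_2$ but different cost differences.*

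*Proof.* See Appendix E. ∎

### 6.2 If Second Searches Are Recorded

Now suppose that the researcher keeps everyone who searches at least one product and sees which of the four remaining histories occurred. Consumers who search neither are still missing. In this design local variation always suffices, and analyticity is not needed.

**Assumption 3.** $g$ is twice continuously differentiable, and its first and second derivatives are bounded after multiplication by $(1+\|y\|)^2$.

**Theorem 4.** *Let Assumptions 1–3 hold, with $\mathcal P$, $Z_1$ and $Z_2$ arbitrarily small. The shares $(A_1,A_2,B_1,B_2)/M$ identify $\rho_j$, $F_j$ on $I_j$, and all cost differences. They also identify $M$ on $\mathcal P\times Z_1\times Z_2$ up to one multiplicative constant.*

*Proof.* See Appendix F. ∎

The price elasticity of searching the pair at all is thus identified from searchers alone. There is no exceptional set of models. In particular, the theorem separates the models constructed for Proposition 1.

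## 7 Conclusion

Restricting a pairwise sample to consumers who search exactly one product changes the identification problem. The restriction breaks the rank inequality behind the PMR estimator. It also makes one binary outcome sufficient to recover dollar cost differences and the behavior of the discarded consumers.

The results assume a continuous shifter for each product, a common price coefficient, and no unobserved heterogeneity in search costs. I have not settled the case of finitely many positions, which is the one in the Expedia data, and Theorem 3 gives no rate of convergence. Both would be useful next steps.

## References

Abaluck, J. and A. Adams-Prassl (2021). What do consumers consider before they choose? Identification from asymmetric demand responses. *Quarterly Journal of Economics* 136.

Armstrong, M. (2017). Ordered consumer search. *Journal of the European Economic Association* 15.

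Bugni, F., J. Horowitz and L. Zhang (2026). Demand estimation without outside good shares. arXiv:2602.19154.

Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

Choi, M., A. Dai and K. Kim (2018). Consumer search and price competition. *Econometrica* 86.

Fox, J., K. Kim, S. Ryan and P. Bajari (2012). The random coefficients logit model is identified. *Journal of Econometrics* 166.

Heckman, J. (1990). Varieties of selection bias. *American Economic Review* 80.

Kleinberg, R., B. Waggoner and E. G. Weyl (2016). Descending price optimally coordinates search. *ACM Conference on Economics and Computation*.

Liu, J. (2021). Sequential search models: A pairwise maximum rank approach. arXiv:2104.13865.

McFadden, D. (1981). Econometric models of probabilistic choice. In *Structural Analysis of Discrete Data with Econometric Applications*. MIT Press.

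Onzo, K. and A. Ansari (2025). Bayesian nonparametric sequential search. *Journal of Marketing Research*.

Sato, H. and R. Shirakawa (2026). Feasible search behavior. arXiv:2609.16431.

Ursu, R., S. Seiler and E. Honka (2025). The sequential search model: A framework for empirical research. *Quantitative Marketing and Economics*.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Weitzman, M. (1979). Optimal search for the best alternative. *Econometrica* 47.

Yavorsky, D., E. Honka and K. Chen (2021). Consumer search in the U.S. auto industry: The role of dealership visits. *Quantitative Marketing and Economics* 19.

Zhang, L. Identification and estimation of market size in discrete choice demand models. Working paper.

## Appendix A: The Five Probabilities

I treat $(v_1,v_2,\rho_1,\rho_2)$ as independent variables, which is possible because prices vary. Write $\partial_j=\partial/\partial v_j$ and $D_j=\partial_j+\partial/\partial\rho_j$. Define
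$$P_j(s)=\Pr(s+Y_j>0),\qquad \kappa(v)=\int_0^\infty g(t-v_1,t-v_2)\,dt,$$
$$N_1(v,\rho_1)=\int_{-\infty}^{\rho_1}f_1(e)\,\kappa(v_1-\rho_1+e,\ v_2)\,de,$$
and define $N_2$ symmetrically. By Assumption 1 and dominated convergence, $\kappa$ and $N_j$ are bounded, continuous and strictly positive.

**Lemma 2.** *$M$ and $\Psi_j$ depend only on $v$, while $A_j$ and $B_j$ depend only on $(v,\rho_j)$. All are continuous. The following statements and their mirror images hold, and all derivatives shown are continuous:*
$$\Psi_2(v)=\int_{v_1}^\infty\kappa(s,v_2)\,ds,\qquad \partial_1\Psi_2=-\kappa,\qquad \partial_1\Psi_1=\partial_1M+\kappa>0, \tag{2}$$
$$D_1B_1=F_1\kappa,\qquad D_1A_1=\partial_1M+\bar F_1\kappa, \tag{3}$$
$$\partial A_1/\partial\rho_1=-N_1,\qquad \int_{\mathbb R} N_1\,dv_1=F_1(\rho_1)P_2(v_2), \tag{4}$$
$$A_1\ge\bar F_1\Psi_1>0,\qquad 0\le P_1(v_1)-A_1\le\Pr\big(Y_2-Y_1+(\rho_1-\epsilon_1)^+>v_1-v_2\big). \tag{5}$$
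*Here $F_1$ and $\bar F_1$ are evaluated at $\rho_1$.*

*Proof.* By Lemma 1, $\Psi_2=\Pr(v_2+Y_2>\max\{0,v_1+Y_1\})$. A change of variables turns this into the integral in (2). Also $M=\Pr(\max_j(v_j+Y_j)>0)$, so $\partial_1M=\int_{-\infty}^{-v_2}g(-v_1,y)\,dy>0$. This gives (2).

We have $\min(r_1,u_1)=r_1-(\rho_1-\epsilon_1)^+$. Product 2 is therefore searched with probability $\mathbb E\,\Psi_2(v_1-(\rho_1-\epsilon_1)^+,v_2)$. This probability equals $\Psi_2+B_1$, so by (2),
$$B_1=\int_0^\infty F_1(\rho_1-t)\,\kappa(v_1-t,v_2)\,dt=\int_{-\infty}^{\rho_1}F_1(e)\,\kappa(v_1-\rho_1+e,v_2)\,de. \tag{6}$$
The first form and Fubini's theorem give $\partial B_1/\partial\rho_1=N_1$. The second form gives $D_1B_1=F_1\kappa$. Now (3) and (4) follow from $A_1=\Psi_1-B_1$ and $\int\kappa\,dv_1=P_2(v_2)$.

For (5), a consumer who opens product 1 first and draws $\epsilon_1>\rho_1$ never opens product 2. Searching only product 1 requires $r_1>W$. It occurs whenever $r_1>W$ and $r_2<\min(r_1,u_1)$. ∎

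Below, a tilde marks a second model that is observationally equivalent to the first.

## Appendix B: Proof of Theorem 1

By (2), $\pi^{\rm first}$ depends on $(p_1,z_1)$ only through $v_1$ and is strictly increasing in it. For $z'$ near $z$, the number $\rho_1(z)-\rho_1(z')$ is therefore the unique price cut that offsets a move from $z$ to $z'$. So $\tilde\rho_1-\rho_1$ is locally constant, and it is zero by the normalization. The same holds for $\rho_2$.

(a) The function $\pi^{\rm first}$ involves only $g,\rho_1,\rho_2$. We may therefore choose any $\tilde f_j$ and set $\tilde c_j=\tilde G_j\circ\rho_j$. By (1), the cost difference lies in the stated interval. Translating $f_j$ from $-\infty$ to $+\infty$ sweeps out that interval.

(b) Let $\chi$ be smooth, compactly supported and equal to one on $I_j$. Put $\tilde G_j=G_j+\chi\,(G_j^{\,t}-G_j)$. For $t$ near one, $\tilde f_j=\tilde G_j''$ is continuous and positive. Since $\tilde G_j=G_j$ outside a compact set, $\tilde f_j$ is a density with finite mean whose marginal benefit function is $\tilde G_j$. The resulting cost is $\tilde G_j\circ\rho_j=c_j^{\,t}$.

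(c) For independent extreme value variables with a common scale, the identity of the maximizer is independent of the maximum. Hence $S$ is independent of the event $\max(r_1,r_2)>W$. ∎

## Appendix C: Proof of Theorem 2

### Step 1: The functions $\rho_j$ agree

Fix $p_2$ and $z_2$. Let $\Lambda_z(t)$ be the observed log odds $\log(A_1/A_2)$ at $p_1=-t$ and $z_1=z$. By (5), $\Lambda_z(t)\to\infty$ as $t\to\infty$.

Take $z<z'$, and write $\rho=\rho_1(z)$, $\rho'=\rho_1(z')$ and $\Delta=\rho-\rho'$. The terms $\Lambda_{z'}(t+\Delta)$ and $\Lambda_z(t)$ are evaluated at the same $v$, so they have the same $A_2$. By (4),
$$0\le\Lambda_{z'}(t+\Delta)-\Lambda_z(t)=\log\frac{A_1(v,\rho')}{A_1(v,\rho)}\le\frac{\int_{\rho'}^{\rho}N_1(v,s)\,ds}{A_1(v,\rho)} .$$
The numerator on the right is integrable in $t$ by (4). The denominator is bounded away from zero for $t\ge0$ by (5). So the difference is integrable on $[0,\infty)$.

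The same holds with the second model's $\tilde\Delta$. Hence
$$\int_0^T\big[\Lambda_{z'}(t+\Delta)-\Lambda_{z'}(t+\tilde\Delta)\big]dt=\int_{T+\tilde\Delta}^{T+\Delta}\Lambda_{z'}-\int_{\tilde\Delta}^{\Delta}\Lambda_{z'}$$
is bounded in $T$. Since $\Lambda_{z'}\to\infty$, this forces $\tilde\Delta=\Delta$. Thus $\tilde\rho_1=\rho_1$, and likewise $\tilde\rho_2=\rho_2$.

### Step 2: The models differ by one factor

The two models now share the coordinates $(v,\rho)$, which range over $\mathbb R^2\times I_1\times I_2$. Equality of the odds gives $\tilde A_1/A_1=\tilde A_2/A_2$. The left side does not depend on $\rho_2$, and the right side does not depend on $\rho_1$. Therefore
$$\tilde A_j(v,\rho_j)=h(v)A_j(v,\rho_j),\qquad j=1,2, \tag{7}$$
for a positive function $h$. By (3) and (4), the $j$th equation shows that $\partial_jh$ exists and is continuous. So $h$ is $C^1$.

### Step 3: The match value distributions agree on $I_j$

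Let $H$ be the distribution function of $Y_2-Y_1$. Its density $H'$ is bounded, continuous and positive. Set $v=(d+s,s)$ and let $s\to\infty$. Then $\kappa\uparrow H'(d)$ and $\Psi_1\to H(d)$. By (6) and monotone convergence, $A_j\to a_j$, where
$$a_1=H(d)-\int_0^\infty F_1(\rho_1-t)H'(d-t)\,dt,$$
$$a_2=1-H(d)-\int_0^\infty F_2(\rho_2-t)H'(d+t)\,dt .$$
By the argument of Lemma 2, these functions are $C^1$ and satisfy
$$(\partial_{\rho_1}+\partial_d)a_1=\bar F_1H',\qquad(\partial_{\rho_2}-\partial_d)a_2=\bar F_2H'.$$
By (5) they are positive, $a_1\to1$ as $d\to+\infty$, and $a_2\to1$ as $d\to-\infty$.

Taking limits in (7) gives $\tilde a_j=h_\infty(d)\,a_j$. Here $h_\infty$ is $C^1$ and tends to one at both ends of the real line. Applying the two differential operators gives
$$(1-\tilde F_1)\tilde H'-h_\infty\bar F_1H'=h_\infty'a_1,\qquad (1-\tilde F_2)\tilde H'-h_\infty\bar F_2H'=-h_\infty'a_2. \tag{8}$$

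By Rolle's theorem, $h_\infty'(d_0)=0$ for some $d_0$. Evaluating (8) there gives $1-\tilde F_j=\lambda\bar F_j$ on $I_j$. The constant $\lambda=h_\infty(d_0)H'(d_0)/\tilde H'(d_0)$ is the same for both products. Substituting back into (8), we get for every $d$
$$h_\infty'\,\frac{a_1}{\bar F_1}=\lambda\tilde H'-h_\infty H'=-h_\infty'\,\frac{a_2}{\bar F_2}.$$
Both fractions are positive, so $h_\infty'\equiv0$. Hence $h_\infty\equiv1$ and $\lambda\tilde H'=H'$. Integrating gives $\lambda=1$, so $\tilde F_j=F_j$ on $I_j$.

### Step 4: The factor is constant along downward-sloping curves

Apply $D_j$ to (7) and use (3):
$$\partial_j\tilde M+\bar F_j\tilde\kappa=A_j\,\partial_jh+h\,(\partial_jM+\bar F_j\kappa).$$
Differentiate in $\rho_j$ at zero, and put $w_j(v)=N_j(v,0)/f_j(0)>0$. This gives
$$w_1\,\partial_1h=\tilde\kappa-h\kappa=w_2\,\partial_2h. \tag{9}$$
So $h$ is constant along any solution of
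$$\dot v=\frac{(-w_1,\ w_2)}{w_1+w_2}.$$
This vector field is continuous and bounded. By Peano's theorem, a solution exists for all positive time from any starting point $v^0$. Uniqueness is not needed.

Along the solution, $v_2-v_1$ grows at unit speed, and $v_2$ increases strictly to a limit $\bar s\in(v_2^0,\infty]$. By the mirror image of (5), $A_2\to P_2(\bar s)$ and $\tilde A_2\to\tilde P_2(\bar s)$, where $P_2(\infty)=\tilde P_2(\infty)=1$.

Let $q=\tilde P_2/P_2$. This function is continuous on $(-\infty,\infty]$, and $q(\infty)=1$. We have shown that
$$\text{for every }v^0,\quad h(v^0)=q(\bar s)\ \text{ for some }\bar s\in(v_2^0,\infty]. \tag{10}$$

### Step 5: A maximum principle

Differentiating (7) in $\rho_1$ gives $\tilde N_1=hN_1$. Integrate over $v_1$ at $\rho_1=0$ and $v_2=s$. By (4) and $\tilde F_1(0)=F_1(0)$,
$$q(s)=\int_{\mathbb R} h(v_1,s)\,\frac{N_1((v_1,s),0)}{F_1(0)P_2(s)}\,dv_1. \tag{11}$$
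The weight in (11) is a probability density in $v_1$.

Suppose $q(s_0)>1$ for some $s_0$. Let $s^*$ be the largest maximizer of $q$ on the compact set $[s_0,\infty]$. It is finite because $q(\infty)=1$. By (10), $h(v_1,s^*)<q(s^*)$ for every $v_1$, which contradicts (11). The same argument with minimizers rules out $q(s_0)<1$. Hence $q\equiv1$, and $h\equiv1$ by (10).

Now (7) gives $\tilde A_j=A_j$, and (9) gives $\tilde\kappa=\kappa$. By (2) the models share $\Psi_j$, and hence $B_j$ and $M$. They share $g$ because $g(-v)$ is the derivative of $\kappa$ in the direction $(1,1)$. They share cost differences by (1) and Steps 1 and 3. ∎

## Appendix D: Proof of Theorem 3

Fix $(p,z)$. Changing $g,f_1,f_2$ changes each of the five probabilities by at most the sum of the $L^1$ distances. By Lemma 2, each probability is also continuous in $(v,\rho)$. So these probabilities and $\pi_\theta^{\rm only}(p,z)$ are continuous in $\theta$. Cost differences are continuous in $\theta$ by (1).

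A uniformly bounded class of measurable functions that is indexed by a compact metric space, and is pointwise continuous in the index, obeys the uniform strong law of large numbers (van der Vaart, 1998, Example 19.8). Almost surely, the sample objective therefore converges uniformly to
$$\text{constant}+\mathbb E\big(\pi^{\rm only}_\theta-\pi^{\rm only}\big)^2,$$
which is continuous in $\theta$. Every limit point of $\hat\theta_n$ minimizes this function.

The covariates of retained consumers have a positive density. So each limit point reproduces $\pi^{\rm only}$ almost everywhere, and everywhere by continuity. By Theorem 2 it has the true probabilities and cost differences. Compactness of $\Theta$ completes the proof. ∎

## Appendix E: Proof of Proposition 1

Let $\psi$ be a smooth, positive, symmetric density equal to $e^{-|y|}/2$ for $|y|\ge1$. Let $\sigma$ be smooth and odd, with $|\sigma|\le1$ and $\sigma=1$ on $[1,\infty)$. For $|\tau|<1$ put
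$$g_\tau(y)=\psi(y_1)\psi(y_2)\,[1+\tau\sigma(y_1)\sigma(y_2)].$$
Both marginals equal $\psi$, so $P_j$ does not depend on $\tau$.

Give both products the same $F$ and the same $\rho_j$, with bounded range $I$. Choose a bounded $\mathcal P$ on which $v_1,v_2<-1$ for all $z$. On that quadrant, $\kappa_\tau=(1+\tau)e^{v_1+v_2}/8$. By (2) and (6),
$$A_j=P_j(v_j)-\kappa_\tau(v)\,[1+U(\rho_j)],\qquad U(\rho)=\int_0^\infty F(\rho-t)e^{-t}dt .$$
The function $U$ is $C^2$ and is the unique bounded solution of $U+U'=F$.

Let $\chi$ be smooth, compactly supported and equal to one on $I$. Set
$$U_\tau=U-\frac{\tau}{1+\tau}\,\chi\,(1+U),\qquad F_\tau=U_\tau+U_\tau'.$$
For small $\tau$, $F_\tau$ is a compactly supported, $C^1$-small perturbation of $F$, so it satisfies Assumption 1(c).

On $I$ we have $(1+\tau)(1+U_\tau)=1+U$. The model with $g_\tau$ and $F_\tau$ therefore has the same $A_1$ and $A_2$ for all small $\tau$. But $1+F_\tau=(1+F)/(1+\tau)$ on $I$, so the cost differences (1) vary with $\tau$. ∎

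## Appendix F: Proof of Theorem 4

The shares determine $\pi^{\rm first}$, so $\tilde\rho_j=\rho_j$ by Theorem 1. The observed values of $(v,\rho)$ form a convex open set $\Omega$. Let $V$ be its projection on $v$, and put $\phi=\log(\tilde M/M)$. Equality of the shares gives
$$\tilde\Psi_j=e^\phi\Psi_j,\qquad\tilde B_j=e^\phi B_j\qquad\text{on }\Omega. \tag{12}$$

It is enough to show that $\nabla\phi=0$ on $V$. In that case $\phi$ is constant, (2) gives $\tilde\kappa=e^\phi\kappa$, and (3) gives $\tilde F_j=F_j$ on $I_j$. Cost differences then agree by (1).

Suppose instead that $\nabla\phi\ne0$ on a small ball $O\subset V$. Choose $O$ and $\rho^*$ so that $O\times\{\rho^*\}\subset\Omega$. I replace $O$ by smaller balls as needed. By Assumption 3, $\kappa$ is $C^2$, and $M,\Psi_j,\phi$ are $C^3$.

### Step 1: A restriction from symmetry

Differentiate (12) and use $\partial_1\Psi_2=\partial_2\Psi_1=-\kappa$:
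$$E:=\kappa-e^{-\phi}\tilde\kappa=\Psi_2\,\partial_1\phi=\Psi_1\,\partial_2\phi .$$
So $E$, $\partial_1\phi$ and $\partial_2\phi$ are all nonzero on $O$. Also $\partial_1\phi/\partial_2\phi=\Psi_1/\Psi_2$, which is strictly increasing in $v_1$. Thus
$$\nabla\phi\text{ is not parallel to a fixed vector on any open set.} \tag{13}$$
Define the $C^2$ function $L=e^{-\phi}\tilde\kappa/E$. Then $\kappa=(1+L)E$ and $L(1+L)>0$.

Write $\nabla\phi=m\,(\Psi_1,\Psi_2)$, where $m=E/(\Psi_1\Psi_2)$. Equality of mixed partials gives
$$\partial_1\partial_2\phi=\Psi_1\partial_2m-m\kappa=\Psi_2\partial_1m-m\kappa .$$
Hence $\nabla m$ is parallel to $\nabla\phi$, and locally $m$ is a $C^1$ function of $\phi$. We also have $m\kappa=(1+L)\,\partial_1\phi\,\partial_2\phi$. It follows that
$$1+L+\frac{\partial_1\partial_2\phi}{\partial_1\phi\,\partial_2\phi}=n(\phi), \tag{14}$$
where $n=m'/m$ is a function of one variable.

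### Step 2: A restriction from stopping

Let $\Delta_j=\tilde F_j-F_j$. Apply $D_1$ to $\tilde B_1=e^\phi B_1$. By (3),
$$\tilde F_1LE=B_1\,\partial_1\phi+F_1(1+L)E.$$
Dividing by $\partial_1\phi=E/\Psi_2$ gives
$$B_1+F_1\Psi_2=\Delta_1L\Psi_2 .$$
The left side is positive, so $\Delta_1\neq0$. Apply $D_1$ once more:
$$f_1\Psi_2=\Delta_1'L\Psi_2+\Delta_1\,(\Psi_2\,\partial_1L-L\kappa).$$
Substitute $\kappa/\Psi_2=(1+L)\,\partial_1\phi$, do the same for product 2, and evaluate at $\rho^*$. The result is
$$\nabla\phi=\frac{\nabla L}{L(1+L)}-R(L),\qquad R(\ell)=\frac{\alpha-\ell\mu}{\ell(1+\ell)}. \tag{15}$$
Here $\alpha,\mu\in\mathbb R^2$ are constant vectors with $\alpha_j=f_j/\Delta_j\ne0$ and $\mu_j=\Delta_j'/\Delta_j$.

### Step 3: The level curves of $L$ are straight

If $L$ were constant on $O$, then $\nabla\phi$ would be constant by (15), contrary to (13). So we may assume that $\nabla L\ne0$. The components of $R$ are nonconstant rational functions. We may therefore also assume that no component of $R(L)$ or $R'(L)$ vanishes.

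Taking the curl of (15) gives $R_1'(L)\,\partial_2L=R_2'(L)\,\partial_1L$. So $\nabla L$ is parallel to $R'(L)$. The level curve $L=\ell$ is therefore a segment with direction
$$e(\ell)=(R_2'(\ell),\,-R_1'(\ell)).$$

If $\mu$ were a multiple of $\alpha$, then $R$, $R'$ and $\nabla\phi$ would all be parallel to $\alpha$, contrary to (13). So $\omega=\det(\alpha,\mu)\ne0$. Direct calculation gives
$$\det(R,R')=-\frac{\omega}{\ell^2(1+\ell)^2}\ne0,\qquad\det(R',R'')=-\frac{2\omega}{\ell^3(1+\ell)^3}\ne0 . \tag{16}$$

### Step 4: The two restrictions are incompatible

Choose a $C^2$ curve $b$ with $L(b(\ell))=\ell$, and use the local coordinates $v=b(\ell)+t\,e(\ell)$. Differentiating $L(v)=\ell$ with respect to $\ell$ gives
$$\nabla L=\frac{R'(\ell)}{J},\qquad J=R'\cdot b'+t\det(R',R'').$$
The Jacobian determinant of $(\ell,t)\mapsto v$ is $-J$. Each component of $\nabla t$ is therefore an affine function of $t$ divided by $J$.

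Fix $\ell$. By (16), $J$ has a nonzero slope in $t$. So $\partial_1L$, $\partial_2L$ and
$$\partial_1\partial_2L=\partial_\ell(R_1'/J)\,\partial_2L+\partial_t(R_1'/J)\,\partial_2t$$
are rational functions of $t$ that vanish at $t=\infty$. This is a statement about their formulas, and does not require the segment to extend beyond $O$.

By (15), $\partial_j\phi$ is then rational in $t$, with value $-R_j(\ell)\ne0$ at infinity. Differentiating (15) shows that $\partial_1\partial_2\phi$ is rational in $t$, with value zero at infinity. The left side of (14) is thus a rational function of $t$ whose value at infinity is $1+\ell$.

Along the segment, $\partial\phi/\partial t=-R\cdot e=-\det(R,R')$, which is a nonzero constant by (16). So $t$ is an affine function of $\phi$. By (14), on the interval of values that $\phi$ takes along the segment, $n$ coincides with a rational function whose value at infinity is $1+\ell$.

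For two sufficiently close values $\ell\ne\ell'$, these intervals overlap in an open interval. Rational functions that agree on an interval are identical, so $1+\ell=1+\ell'$. This contradiction shows that $\nabla\phi=0$ on $V$. ∎
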